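\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[all]{xy}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Ag}{\mathbf{I}}
\newcommand{\Act}{\mathbf{A}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\Kh}{\mathsf{Kh}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\dep}{\mathrm{dep}}
\newcommand{\halt}{\mathtt{halt}}
\newcommand{\poly}{\mathrm{poly}}
\renewcommand{\phi}{\varphi}

\title{Knowing How to Delegate:\\ The Worst-Case Depth of Know-How Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the logic of knowing how of Li and Wang, a chain $\Kh_1\Kh_2\Kh_1\cdots p$ says that the agents can achieve $p$ by handing the task over in a prescribed order. Over finite models with perfect recall, a given chain can be checked in polynomial time. We show that on such models with $n$ states the shortest true chain has worst-case length $2^{(1/2+o(1))n}$ for two agents and $2^{(3/4+o(1))n}$ for three. For any fixed number $k\ge2$ of agents, the constant in the exponent lies between $1-2^{1-k}$ and $1-3^{-k}$. Deciding whether some chain is true is PSPACE-complete, even for two agents with one deterministic action each. For two agents with arbitrary actions it takes time $2^{n/2}$ up to a polynomial factor, and the constant $1/2$ is optimal under the Strong Exponential Time Hypothesis.
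\end{abstract}

\section{Introduction}

Planning-based logics of know-how read ``agent $i$ knows how to achieve $\phi$'', written $\Kh_i\phi$, as the existence of a plan that $i$ knows will succeed \cite{Wang18,FHLW17,LW21a}. Li and Wang \cite{LW21} observed that nesting these operators expresses \emph{higher-order epistemic planning}, in which the goal of one agent concerns the know-how of another. They proved that model checking is in PTIME over finite models with perfect recall, and they axiomatized the resulting logic.

One of their axioms is $\Kh_i\Kh_ip\to\Kh_ip$, so an agent gains nothing by delegating to herself. With several agents, they point out, nestings such as $\Kh_1\Kh_2\Kh_1\Kh_2p$ of any depth make sense. Their algorithm checks such a formula once it is supplied. A planner, however, starts with the goal $p$ and has to find the nesting.

In this paper we ask how far the collapse axiom and the PTIME bound extend to that task. We determine the exponential rate at which the required depth grows for two and for three agents, and we show that the search is intractable.

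\subsection{Chains of delegation}

A \emph{chain} is a formula consisting of a sequence of know-how operators followed by $p$. Let $f_k(n)$ be the least number $\ell$ with the following property: in every model with perfect recall, $k$ agents and at most $n$ states, a state that satisfies some chain satisfies one of length at most $\ell$. The collapse axiom says that $f_1(n)\le1$, and counting truth sets gives $f_k(n)<2^n$.

If every agent can tell all states apart, then $\phi\to\Kh_i\phi$ holds. Truth sets then grow as operators are added, so length $n$ suffices. Under uncertainty this argument fails, because an agent who takes over must \emph{know} that the rest of the chain will work.

\begin{example}\label{ex}
A server is down for one of three reasons $x,y,z$. An engineer (agent 1) cannot tell $x$ from $y$, but she has a patch $a$ that fixes both. It leads to a state $u$ where she knows that the fault is gone ($p$). An operator (agent 2) has no actions. He recognizes $x$, but cannot tell $y$, $z$ and $u$ apart.
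\[
\xymatrix{
x\ar@{.}[r]|1\ar[dr]|a & y\ar@{.}[r]|2\ar[d]|a & z\ar@{.}[dl]|2\\
 & u:p &
}
\]
The truth sets of $\Kh_1p$, $\Kh_2\Kh_1p$ and $\Kh_1\Kh_2\Kh_1p$ are $\{x,y,u\}$, $\{x\}$ and $\emptyset$.
\end{example}

Thus actions add states to the truth set and ignorance removes them. A long chain needs much ignorance, so that states can be removed and used again. It also needs much knowledge, since an agent with few belief states has few possible truth sets. Our exponents come from balancing these two requirements.

Our results, all for finite models with perfect recall, are as follows.
\begin{itemize}
\item $f_2(n)=2^{(1/2+o(1))n}$ and $f_3(n)=2^{(3/4+o(1))n}$. For fixed $k\ge 2$, the constant in the exponent lies between $1-2^{1-k}$ and $1-3^{-k}$. The lower bounds need only polynomially many (nondeterministic) actions (Theorems \ref{thm.upper} and \ref{thm.lower}).
\item For two agents, the existence of a true chain is decidable in time $2^{n/2}\poly(|\M|)$. The constant $1/2$ cannot be lowered unless the Strong Exponential Time Hypothesis (SETH) fails (Theorem \ref{thm.seth}).
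\item On a class of two-agent epistemic frames closed under disjoint unions, this problem is in PTIME if the two epistemic relations always commute, and PSPACE-complete otherwise. It is also PSPACE-complete when each agent has one deterministic action and belief states have at most two elements (Theorems \ref{thm.dich} and \ref{thm.det}).
\end{itemize}

It matters that a chain fixes the hand-overs in advance. If they may be chosen during execution, one is led to the formulas $\phi_0=p$ and $\phi_{t+1}=p\lor\bigvee_i\Kh_i\phi_t$, whose truth sets increase and so stabilize within $n$ steps. For two agents, linear length also suffices when it is common knowledge whether $p$ holds (Proposition \ref{prop.linear}). From three agents on, our lower bounds hold even for such goals.

\subsection{Related work}

Complexity results on know-how have concentrated on a given formula. Model checking is PSPACE-complete for linear plans \cite{DF23}, in PTIME for the present logic \cite{LW21}, and $\Delta_2^p$-complete for distributed know-how \cite{WdH26}. Satisfiability is NP-complete for linear plans \cite{ABC26} and in PSPACE for strategic know-how \cite{Li23}. Second-order know-how \cite{NT18} concerns knowing another coalition's strategy, and the delegation of \cite{HWW10} transfers control over variables. Neither is the sequential hand-over studied here. We know of no earlier bound on $f_k(n)$ for $k\geq2$ beyond the trivial one.

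The closest technical work is in automata theory. Evaluating a chain amounts to applying monotone maps to a set of states, as an alternating automaton does. Emptiness of one-letter alternating automata is PSPACE-complete \cite{Hol95,JS07}, and our PSPACE-hardness proofs start from the encoding of Jan\v car and Sawa \cite{JS07}. Counters are a standard way to force long words; see \cite{Ryz24} for an example that attains $2^n-1$. Our maps are more restricted. They are idempotent, and they can remove states only according to a partition. Volkov \cite{Vol19} studies the effect of idempotent letters on reset words of deterministic automata, where the lengths are polynomial.

We use two further known ideas. The wires of Section \ref{sec.script} are a version of the usual simulation of a directed edge by two equivalence relations (cf.\ \cite{HM92}). Our upper bounds for two and three agents use Wilf's theorem on maximal independent sets in trees \cite{Wilf86}.

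\paragraph{Structure of the paper}
Section \ref{sec.pre} recalls the logic, and Section \ref{sec.upper} proves the upper bounds. Section \ref{sec.script} introduces a script language for building models, which Section \ref{sec.lower} uses for the lower bounds. Section \ref{sec.find} treats the decision problem, and Section \ref{sec.conc} lists open questions.

\section{Preliminaries}\label{sec.pre}

Let $\Ag=\{1,\dots,k\}$ be the set of agents. An \emph{epistemic frame} is a finite nonempty set $W$ with an equivalence relation $\sim_i$ for each $i\in\Ag$. The classes $[s]^i$ of $\sim_i$ are called \emph{$i$-classes}, or belief states of $i$. A set is \emph{$i$-closed} if it is a union of $i$-classes. Logarithms are to base 2.

\begin{definition}[Model]
A model $\M$ consists of an epistemic frame, a finite set $\Act_i$ of actions for each agent, a relation $Q(a)\subseteq W\times W$ for each action, and a valuation. It has \emph{perfect recall} if the image $Q(a)(C)$ is $i$-closed whenever $a\in\Act_i$ and $C$ is an $i$-class.
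\end{definition}

\textbf{All models below are finite and have perfect recall.} They are given explicitly, and $|\M|$ is the size of the description. An action is \emph{deterministic} if its relation is a partial function.

\begin{definition}[Semantics \cite{LW21}]
The plans of agent $i$ are built from the empty plan and the actions in $\Act_i$ by sequential composition and by branching on conditions $\K_i\psi$. Here $\psi$ is a modal formula that may use the knowledge and action modalities of all agents. We put $\M,s\vDash\Kh_i\phi$ if $i$ has a plan such that no execution starting in $[s]^i$ attempts an action that has no successor, and every such execution ends in a state satisfying $\phi$.
\end{definition}

We only need the fixed-point form of this semantics. For $X\subseteq W$, let $K_iX=\{s\mid[s]^i\subseteq X\}$. A \emph{rule} of agent $i$ is a pair $C\leftarrow B$, where $C$ is an $i$-class and $B=Q(a)(C)$ for some $a\in\Act_i$ that has a successor at every state of $C$. We call $C$ the \emph{head} and $B$ the \emph{body}. Let $H_iX$ be the least set $Y\supseteq K_iX$ such that $B\subseteq Y$ implies $C\subseteq Y$ for every rule $C\leftarrow B$ of $i$. Write $\sem\phi$ for the truth set of $\phi$.

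\begin{proposition}[{\cite[Section 4]{LW21}}]\label{prop.H}
In every finite model with perfect recall, $\sem{\Kh_i\phi}=H_i\sem\phi$.
\end{proposition}

This is Li and Wang's reduction to strong planning on belief states, with $H_i$ the fixed point computed by their planning procedure. By its definition, $H_i$ is monotone and computable in polynomial time, its values are $i$-closed, and
\[
K_iX\subseteq H_iX=H_iK_iX=H_iH_iX .
\]

Conversely, we can prescribe rules freely. If $C$ and $B\neq\emptyset$ are $i$-closed, a new action of $i$ with relation $C\times B$ respects perfect recall. It yields the rules $C'\leftarrow B$ for all $i$-classes $C'\subseteq C$. We then say that we \emph{give $i$ the rule $C\leftarrow B$}.

\begin{definition}[Depth]
A \emph{schedule} is a word $w=i_1\cdots i_\ell$ over $\Ag$. Its chain is $\Kh_{i_\ell}\cdots\Kh_{i_1}p$, and its truth sets are
\[
X_0=\sem p,\qquad X_t=H_{i_t}X_{t-1}\quad(1\le t\le \ell).
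\]
The \emph{depth} $\dep(\M,s)$ is the least length $\ell$ of a schedule with $s\in X_\ell$, or $\infty$ if there is none. Thus $f_k(n)$ is the largest finite depth in models with $k$ agents and at most $n$ states.
\end{definition}

A schedule lists the agents in the order of evaluation, which is the reverse of the order in which they act. We say that $i_t$ \emph{moves} at step $t$. In a shortest schedule reaching $s$, the sets $X_t$ are pairwise distinct, since otherwise a segment could be cut out. In particular no agent moves twice in a row. We only consider schedules in which consecutive letters differ.

\section{Upper bounds on depth}\label{sec.upper}

For $I\subseteq\Ag$, an \emph{$I$-component} is a class of the equivalence relation generated by the $\sim_i$ with $i\in I$. An $I$-component contained in $X$ is also contained in $H_iX$ for each $i\in I$.

We first measure how much information can pass from one agent to the next. For $i\neq j$ and a nonempty union $U$ of $\{i,j\}$-components, let
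\[
h_{ij}(U)=\bigl|\{K_jX\mid X\subseteq U\text{ is $i$-closed}\}\bigr| .
\]
We use Wilf's theorem \cite{Wilf86}: a tree with $m\ge1$ edges has at most $2^{m/2}$ maximal independent sets if $m$ is even, and at most $2^{(m-1)/2}+1$ if $m$ is odd.

\begin{proposition}\label{prop.h}
Let $h=h_{ij}(U)$.
\begin{enumerate}
\item We have $h=h_{ji}(U)$, and $h$ is the product of the values of $h_{ij}$ on the $\{i,j\}$-components of $U$. If $U$ has $\kappa$ classes of agent $j$, then $2\le h\le2^\kappa$.
\item Suppose $U$ is a single $\{i,j\}$-component with $m$ states. Then $h-1\le2^{m/2}$. Moreover, $h=2$ if $m=1$, and $h^3(h-1)\le4^m$ if $m\ge2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $G$ be the bipartite graph with the $i$-classes of $U$ on one side, the $j$-classes on the other, and an edge between classes that intersect. Let $X\subseteq U$ be $i$-closed, and let $A$ be the set of $i$-classes in $U\setminus X$. Then $K_jX$ consists of the $j$-classes with no neighbour in $A$.

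The $j$-side of a maximal independent set has this form, with $A$ its $i$-side. Conversely, take a set of $j$-classes of this form and add all $i$-classes that have no neighbour in it. These include $A$, so the result is a maximal independent set. A maximal independent set is determined by its $j$-side. Hence $h$ is the number of maximal independent sets of $G$. This gives symmetry and the product formula, and $2\le h\le 2^\kappa$ is immediate from the definition.

In (2), $G$ is connected and has at most $m$ edges. If it has at most $m$ vertices, one side has at most $m/2$ of them, so $h\le2^{m/2}$. Otherwise $G$ is a tree with $m$ edges. Since $2^{(m-1)/2}+1\le2^{m/2}$ for $m\ge5$, Wilf's theorem gives $h\le2^{m/2}$ unless $m\in\{1,3\}$. This bound implies both inequalities. For $m=1$ we have $h=2$. For $m=3$ we have $h\le3$, and indeed $2\le2^{3/2}$ and $54\le64$.
\end{proof}

For the rest of this section, fix a model with $n$ states and a shortest schedule $w=i_1\cdots i_\ell$ reaching some state, with $\ell\geq1$. For distinct $i,j\in I$, put
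\[
N^I_{ij}=\prod_{U\text{ an $I$-component}}\bigl(h_{ij}(U)-1\bigr).
\]

\begin{lemma}\label{lem.count}
In a factor of $w$ that uses only letters from $I$, the word $ij$ occurs at most $(n+1)N^I_{ij}$ times.
\end{lemma}

\begin{proof}
For an occurrence $i_{t-1}i_t=ij$, let $Y_t=K_jX_{t-1}$. These sets are pairwise distinct, because $X_t=H_jY_t$. Let $U$ be an $I$-component. As $X_{t-1}$ is $i$-closed, $Y_t\cap U$ is one of $h_{ij}(U)$ sets, and it equals $U$ exactly when $U\subseteq X_{t-1}$. The collection of $I$-components contained in $X_{t-1}$ can only grow along the factor, so it takes at most $n+1$ values. Each value leaves at most $N^I_{ij}$ possibilities for $Y_t$.
\end{proof}

Call the goal $p$ \emph{public} if $\sem p$ is a union of $\Ag$-components, that is, if it is always common knowledge whether $p$ holds.

\begin{proposition}\label{prop.linear}
Let $k=2$. If $p$ is public, or if ${\sim_1}\circ{\sim_2}={\sim_2}\circ{\sim_1}$, then $\ell\le2n+3$.
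\end{proposition}

\begin{proof}
If $p$ is public, every $X_t$ contains $X_0$. The agents alternate, so monotonicity gives $X_0\subsetneq X_2\subsetneq X_4\subsetneq\cdots$, and $\ell\le2n+1$. If the relations commute, then within each component every 1-class meets every 2-class. So $h_{12}=2$ on every component, and Lemma \ref{lem.count} gives $\ell\le1+2(n+1)$.
\end{proof}

For three agents we need a trade-off between the different pairs. Write $N_{ij}=N_{ij}^{\{1,2,3\}}$ and $N'=N_{12}^{\{1,2\}}$.

\begin{lemma}\label{lem.trade}
If $k=3$, then $N_{12}^{\,3}\,N_{13}\,N'\le8^n$.
\end{lemma}

\begin{proof}
Both sides are products over the $\Ag$-components, so we may assume that $W$ is a single component. Let its $\{1,2\}$-components be $U_1,\dots,U_r$, and let $h_q=h_{12}(U_q)$. The bipartite intersection graph of these components and the 3-classes is connected and has at most $n$ edges. Hence there are at most $n-r+1$ classes of agent 3, and $h_{13}(W)\le2^{n-r+1}$.

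If every $U_q$ is a singleton, then $r=n$. So $N_{13}=N'=1$ and $N_{12}=2^n-1$, and the claim holds. Otherwise at most $r-1$ of the $U_q$ are singletons. By Proposition \ref{prop.h}, the number $h_q^3(h_q-1)$ equals $2\cdot4^{|U_q|}$ for a singleton and is at most $4^{|U_q|}$ for the other components. Therefore
\[
N_{12}^{\,3}N_{13}N'\le h_{13}(W)\prod_{q=1}^r h_q^3(h_q-1)\le2^{n-r+1}\cdot2^{r-1}4^n=8^n.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm.upper}
We have $f_2(n)\le1+2(n+1)2^{n/2}$ and $f_3(n)=O(n^{5/4}\,2^{3n/4})$. For every $k$, we have $f_k(n)\le4k(n+1)\,2^{(1-3^{-k})n}$.
\end{theorem}

\begin{proof}
\textbf{Two agents.} Proposition \ref{prop.h} gives $N^{\{1,2\}}_{12}\le2^{n/2}$. Apply Lemma \ref{lem.count} to the words $12$ and $21$.

\textbf{Three agents.} Rename the agents so that $N_{12}\ge N_{13}\ge N_{23}$. Counting all six words $ij$ gives $\ell=O(nN_{12})$. On the other hand, the letter 3 occurs at most $1+2(n+1)N_{13}$ times, and a factor without this letter has length at most $1+2(n+1)N'$. Hence also $\ell=O(n^2N_{13}N')$. Multiplying the cube of the first bound by the second gives $\ell^4=O(n^58^n)$ by Lemma \ref{lem.trade}.

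\textbf{Any number of agents.} Let agent $i$ have $n-d_i$ classes, where $d_1\le\dots\le d_k$, and let $\Sigma_j=d_1+\dots+d_j$, with $\Sigma_0=0$. The letter $i$ occurs at most $2^{n-d_i}$ times, since its occurrences produce distinct $i$-closed sets.

At most $2d_i$ states lie in $i$-classes with more than one element. So all but at most $2\Sigma_j$ states form singleton classes for each of the agents $1,\dots,j$, and moves of these agents never remove such a state. A factor over $\{1,\dots,j\}$ therefore has length at most $(n+1)4^{\Sigma_j}$. Put $c=4k(n+1)$. Applying this to $w$ itself, and to the factors between letters $\ge j$, we get
\[
\ell\le c\,2^{2\Sigma_k}\qquad\text{and}\qquad \ell\le c\,2^{n-d_j+2\Sigma_{j-1}}\quad(1\le j\le k).
\]
Define $\delta$ by $\ell=c\,2^{n-\delta}$. The second inequality says $d_j\le\delta+2\Sigma_{j-1}$, that is, $\Sigma_j\le\delta+3\Sigma_{j-1}$. By induction $2\Sigma_k\le(3^k-1)\delta$. The first inequality now gives $n-\delta\le(3^k-1)\delta$, so $\delta\ge3^{-k}n$.
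\end{proof}

\section{A script language for building models}\label{sec.script}

For the lower bounds we treat the truth set as the memory of a program. This section shows that the control of the program needs only logarithmically many extra states. The number $k\ge2$ is fixed, and constants may depend on it.

\begin{definition}[Script]
A \emph{script} over an epistemic frame with domain $D$ is a finite set $L$ of \emph{lines}, with a first line $q_0$. Each line $q$ has an \emph{owner} $o(q)\in\Ag$ and a set of \emph{clauses} $(B,C,q')$. Here $B$ and $C$ are $o(q)$-closed subsets of $D$, possibly empty, and $q'$ is either $\halt$ or a line with a different owner.

A \emph{configuration} is a pair $(q,Z)$ with $Z\subseteq D$. Let $j=o(q)$. If $q$ has a clause $(B,C,q')$ with $B\subseteq K_jZ$, and no other clause $(B',C',q'')$ of $q$ has $B'\subseteq K_jZ\cup C$, then the next configuration is $(q',K_jZ\cup C)$. The script is \emph{proper} if its run from $(q_0,\emptyset)$ is infinite or reaches $\halt$. Its \emph{trace} is the sequence of owners of the lines executed.
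\end{definition}

So a clause tests $B$, adds $C$ and jumps to $q'$. States are removed only by the operators $K_j$.

Control is passed along wires. For $i\ne j$, an \emph{$(i,j)$-wire} is a frame on three states $x,y,z$. The $i$-classes are $\{x,y\}$ and $\{z\}$, the $j$-classes are $\{x\}$ and $\{y,z\}$, and every other agent has a single class. Agent $i$ \emph{writes} the wire by adding $\{x,y\}$, and $x$ is its \emph{read end}. On a wire we have
\begin{equation}\label{eq.wire}
K_j\{x,y\}=K_j\{x\}=\{x\},\qquad K_{m}\{x,y\}=\emptyset\ \ (m\ne i,j),\qquad K_{m}\{x\}=\emptyset\ \ (m\ne j).
\end{equation}

\begin{lemma}\label{lem.script}
From a proper script one can construct in polynomial time a pointed model $(\M,s)$ with $|D|+O(1+\log|L|)$ states and $O(1)$ actions per clause, such that $\dep(\M,s)$ is the length of the trace.
\end{lemma}

\begin{proof}
Let $r=\lceil\log|L|\rceil+1$. Give the lines distinct $r$-element subsets of $\{1,\dots,2r\}$ as codes. The frame is the disjoint union of $D$, a single state $s$, and $2r$ numbered $(i,j)$-wires for each ordered pair $i\ne j$. Consider the $(i,j)$-wires whose numbers lie in the code of $q$. Let $R_{ij}(q)$ be the set of their read ends, and $S_{ij}(q)$ the union of their sets $\{x,y\}$.

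For each line $q$ with owner $j$, each clause $(B,C,q')$ of $q$ and each $i\ne j$, give $j$ the rule
\[
C\cup S\ \leftarrow\ B\cup R_{ij}(q),
\]
where $S=\{s\}$ if $q'=\halt$, and $S=S_{j\,o(q')}(q')$ otherwise. Let $\sem p=R_{i\,o(q_0)}(q_0)$ for some fixed $i\ne o(q_0)$.

Say that a truth set $X$ with $s\notin X$ \emph{presents} $(q,Z)$, where $j=o(q)$, if
\begin{itemize}
\item[(a)] $K_jX=K_jZ\cup R_{ij}(q)$ for some $i\ne j$, and
\item[(b)] $K_mX\subseteq D$ for every agent $m\neq j$ who has not just moved.
\end{itemize}
By \eqref{eq.wire}, $X_0$ presents $(q_0,\emptyset)$. Suppose that $X$ presents a configuration $(q,Z)$ of the run.

If an agent other than $j$ moves next, all wire states disappear by (b). Every body contains a wire state, so no rule ever fires again and $s$ is not reached.

Suppose that $j$ moves next. No head of her rules meets a wire leading to $j$, and the codes are nonempty and pairwise incomparable. By (a), only rules belonging to $q$ and $i$ can fire. Since the script is proper, exactly one of them does. If it jumps to $\halt$, it adds $s$. Otherwise
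\[
H_jX=Z'\cup R_{ij}(q)\cup S_{j\,o(q')}(q'),
\]
where $(q',Z')$ is the next configuration. By \eqref{eq.wire}, this set presents $(q',Z')$.

Hence a schedule reaches $s$ exactly when the trace is finite and is a prefix of the schedule.
\end{proof}

\section{Lower bounds on depth}\label{sec.lower}

We now build a memory in which almost a fraction $1-2^{1-k}$ of the states hold data. Its parameters are an even width $b\ge2$ and a number $g$ of columns.

\begin{definition}[Column]
A \emph{column} consists of two states $e,e'$ and disjoint \emph{levels} $\Lambda_1,\dots,\Lambda_k$. Level $\Lambda_1$ has $b$ states. For $j\ge2$, level $\Lambda_j$ is a copy of $\Lambda_{<j}=\Lambda_1\cup\dots\cup\Lambda_{j-1}$.
\begin{itemize}
\item Agent 1 has the class $\Lambda_1\cup\{e\}$. Her other classes are singletons.
\item Agent $j\ge2$ has the class $\{e,e'\}$, and a two-element class for each state of $\Lambda_{<j}$ together with its copy in $\Lambda_j$. The states above level $j$ are singleton classes for her.
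\end{itemize}
\end{definition}

Thus $|\Lambda_j|=2^{j-2}b$ for $j\ge2$, and a column has $2^{k-1}b+2$ states. For $k=2$ its graph of classes is a subdivided star, which attains Wilf's bound. Let $D$ be the disjoint union of $g$ columns. Our scripts never add a state $e'$. Consequently, a move of any agent $j\geq2$ removes every $e$.

Let $2\le j\le k$ and $\Gamma\subseteq\{1,\dots,g\}$. The \emph{sweep} $(j,\Gamma)$ is a sequence of $j$ lines with owners $1,2,\dots,j$, each having one clause with an empty test. The first line adds the 1-closed set $\Lambda_{<j}\cup\{e\}$ in each column of $\Gamma$. The other lines add nothing.

\begin{proposition}\label{prop.sweep}
Suppose the sweep $(j,\Gamma)$ starts from a set containing no state $e$ or $e'$. Then it ends with such a set, and:
\begin{enumerate}
\item the levels above $j$ are unchanged in all columns;
\item level $j$ is unchanged in the columns of $\Gamma$;
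\item levels $1,\dots,j$ are emptied in the other columns.
\end{enumerate}
\end{proposition}

\begin{proof}
The last move removes every $e$. States above level $j$ are singleton classes for the agents $1,\dots,j$, which gives (1).

In a column of $\Gamma$, all of $\Lambda_{<j}$ is present after the first line. This set is $i$-closed for $2\le i<j$, so it is still present when $j$ moves. Each state of level $j$ is a singleton class for the earlier agents, and its partner for agent $j$ lies in $\Lambda_{<j}$. This gives (2).

In any other column, $K_1$ empties level 1 because $e$ is absent. If the levels below $i$ are empty, then $K_i$ empties level $i$. So (3) follows by induction.
\end{proof}

The sweep $(2,\{1,\dots,g\})$ preserves all levels from 2 upwards, and agent 1 distinguishes all states on those levels. We can therefore let her test or add subsets of those levels in its first line. We call a sweep modified in this way a \emph{visit}.

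A \emph{digit} is a pair $(j,\gamma)$ with $2\le j\le k$ and $1\le\gamma\le g$. Its \emph{values} are the subsets of level $j$ of column $\gamma$ that contain exactly half of that level, listed in a fixed order. A \emph{numeral} is a union of one value for each digit. We order the digits lexicographically, with $(2,1)$ the least significant. Erasing a digit on level $j$ destroys the lower levels, but a counter has to reset these at that moment anyway.

\begin{lemma}\label{lem.counter}
There is a proper script over $D$ with $g\,2^{O(b)}$ lines and clauses that runs through all numerals and then halts. Its trace is a concatenation of words $12\cdots j$ with $j\ge2$.
\end{lemma}

\begin{proof}
A first visit writes the least numeral. The script then repeats the following steps. Each repetition starts with a numeral on the levels $2,\dots,k$.
\begin{enumerate}
\item Read the digits in increasing order, one per visit, until a digit $(j,\gamma)$ is found whose value $v$ is not the last one. Record $(j,\gamma,v)$ in the name of the line. If there is no such digit, halt.
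\item Perform the sweep $(j,\{\gamma+1,\dots,g\})$.
\item If $j>2$, perform the sweep $(j-1,\emptyset)$.
\item In one visit, add the successor of $v$ and the first value of every digit below $(j,\gamma)$.
\end{enumerate}
A line that reads a digit has one clause for each value, with that value as its test. The values are pairwise incomparable, and the line adds nothing above level 1. So exactly one test succeeds, both before and after the addition. All other lines have a single clause with an empty test.

By Proposition \ref{prop.sweep}, steps 2 and 3 empty the digits up to and including $(j,\gamma)$ and preserve the higher ones. Step 4 thus produces the next numeral, and the script is proper. There are fewer than $kg$ digits, each has at most $2^{2^{k-2}b}$ values, and each pair of a digit and a value needs $O(k)$ lines and clauses.
\end{proof}

The goal in Lemma \ref{lem.script} is not public. With a third agent we can make it so.

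\begin{proposition}\label{prop.public}
Let $k\ge3$, and let $(\M,s)$ be obtained from the counter of Lemma \ref{lem.counter} by Lemma \ref{lem.script}. By adding $O(1)$ states and actions and changing the valuation, one obtains a model in which $p$ is public and the depth of $s$ is $\dep(\M,s)+k+4$.
\end{proposition}

\begin{proof}
Let $m=k+4$, and let $\sigma=\sigma_1\cdots\sigma_m$ be the word $3\,2\cdot1\,2\cdots k\cdot1\,2$. The factor $32$ occurs in $\sigma$ only at the start, and $\sigma$ ends with 2. So two occurrences of $\sigma$ in a schedule cannot overlap.

Add a state $u$ that is a singleton class for everyone, and put $\sem p=\{u\}$. For each $t<m$, add a $(\sigma_t,\sigma_{t+1})$-wire $\omega_t$. Give $\sigma_t$ a rule that writes $\omega_t$. Its body is $\{u\}$ if $t=1$, and the read end of $\omega_{t-1}$ otherwise. Finally, give $\sigma_m=2$ a rule with head $S_{21}(q_0)$ whose body is the read end of $\omega_{m-1}$. The state $u$ is never removed. By \eqref{eq.wire}, the last rule therefore fires exactly when the schedule completes an occurrence of $\sigma$.

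We claim that at each such moment before $s$ is reached, the old states in the truth set are exactly $S_{21}(q_0)$, so they present $(q_0,\emptyset)$. This is clear for the first occurrence. Suppose it holds for some occurrence. Until the next one is completed, the old part evolves as in Lemma \ref{lem.script}: it follows the script until the schedule departs from the trace, and then loses its wire states and receives no additions. The trace does not contain $32$, so the departure happens no later than the second letter of the next occurrence. That letter removes every $e$. The following letters $12\cdots k$ then act as the sweep $(k,\emptyset)$ and empty $D$. This proves the claim.

It follows that a schedule reaches $s$ exactly when it contains $\sigma$ immediately followed by the whole trace.
\end{proof}

When $p$ is public, every truth set contains $\sem p$. Allowing the agents to stop early, as in $\Kh_1(p\lor\Kh_2(p\lor\cdots))$, then changes nothing.

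\begin{theorem}\label{thm.lower}
For each fixed $k\ge2$,
\[
f_k(n)\ge2^{(1-2^{1-k})n-O(\sqrt{n\log n})}.
\]
A finite depth of at least $2^{(1-2^{1-k})n-o(n)}$ is attained with polynomially many actions. For $k\ge3$, both statements hold with a public goal. In particular,
\[
f_2(n)=2^{(1/2+o(1))n}\qquad\text{and}\qquad f_3(n)=2^{(3/4+o(1))n}.
\]
\end{theorem}

\begin{proof}
Let $b$ be even with $\log n\le b=o(n)$, and let $g\le n$. Lemmas \ref{lem.script} and \ref{lem.counter}, with Proposition \ref{prop.public} if $k\geq3$, give a model with $g(2^{k-1}b+2)+O(b)$ states and $g\,2^{O(b)}$ actions. Take the largest $g$ for which there are at most $n$ states. Then $2^{k-1}gb=n-O(b+n/b)$.

The depth is finite and at least the number of numerals. Since $\binom m{m/2}\ge2^m/(m+1)$ for even $m$, the logarithm of that number is at least
\[
g\sum_{j=2}^k\bigl(2^{j-2}b-O(\log b)\bigr)=(1-2^{1-k})\,n-O\Bigl(b+\frac{n\log b}{b}\Bigr).
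\]
Choose $b=\Theta(\sqrt{n\log n})$ for the first statement and $b=\Theta(\log n)$ for the second. The matching upper bounds for $k=2,3$ are in Theorem \ref{thm.upper}.
\end{proof}

\section{Finding a chain}\label{sec.find}

The \emph{chain existence problem} asks, given $(\M,s)$, whether $\dep(\M,s)<\infty$. It is in PSPACE for any number of agents: guess the schedule letter by letter, keep only the current truth set, and apply Savitch's theorem. In this section $k=2$, so a schedule is determined by its first letter and its length.

Recall that SETH \cite{IP01} asserts that for every $\varepsilon>0$ there is a $c$ such that satisfiability of $c$-CNF formulas with $N$ variables cannot be decided in time $O(2^{(1-\varepsilon)N})$.

\begin{theorem}\label{thm.seth}
For two agents and $n$ states, chain existence is decidable in time $2^{n/2}\poly(|\M|)$ and polynomial space. Under SETH, it is not decidable in time $2^{(1/2-\varepsilon)n}\poly(|\M|)$ for any $\varepsilon>0$.
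\end{theorem}

\begin{proof}
For the algorithm, evaluate both alternating schedules up to the bound of Theorem \ref{thm.upper}.

For the lower bound, fix $c$ and take a $c$-CNF formula with $N\ge2$ variables and no repeated clauses. Let $b$ be the least even integer with $b\geq\log N$. Put $b'=\lfloor\log\binom b{b/2}\rfloor=b-O(\log b)$ and $g=\lceil N/b'\rceil$. Divide the variables into $g$ groups of size at most $b'$. Map the values of the digit $(2,\gamma)$ onto the assignments to the $\gamma$th group. Every assignment is then represented by a numeral.

Modify the counter of Lemma \ref{lem.counter} so that it evaluates the formula before each repetition. It uses one visit per occurrence of a literal, and the line records the current position in the formula. If the formula is true, the script halts. If the counter runs out of numerals, the script repeats visits forever. This script is proper, has size $\poly(N)$, and halts exactly when the formula is satisfiable.

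Lemma \ref{lem.script} gives, in polynomial time, a model with $n=g(2b+2)+O(\log N)=2N+o(N)$ states. The assumed algorithm would decide satisfiability in time $2^{(1-2\varepsilon)N+o(N)}$ for every $c$, contradicting SETH.
\end{proof}

Next we identify the epistemic frames that cause the hardness. A \emph{network} is a finite set $V$ of variables, each with a family of nonempty subsets of $V$ called its \emph{terms}. It defines the map
\[
F(Z)=\{v\in V\mid\text{some term of $v$ is contained in }Z\}.
\]
Given $Z_0\subseteq V$ and $v_*\in V$, the \emph{hitting time} is the least $t\ge0$ with $v_*\in F^t(Z_0)$. A network is \emph{binary} if each variable is the conjunction or the disjunction of two variables, not necessarily distinct. The next proposition is essentially due to \cite{Hol95,JS07}. We include the argument for the form that we need.

\begin{proposition}\label{prop.net}
It is PSPACE-hard to decide whether the hitting time of a binary network is finite. There are binary networks with $O(N)$ variables whose hitting time is finite and at least $2^N$.
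\end{proposition}

\begin{proof}
Fix a deterministic Turing machine working on $N$ cells. The content of a cell is its symbol, together with the control state if the head is there. Take one variable for each pair of a cell and a content. Its terms are the contents of that cell and its neighbours that produce this content in one step. Then $F$ maps the code of a configuration to the code of its successor, where halting configurations repeat. Let $Z_0$ code the initial configuration. We may assume that acceptance is signalled by a fixed content of the first cell, which we take as $v_*$.

The map $F$ is computed by a layered circuit of constant depth $d$ with $O(N)$ binary $\land$- and $\lor$-gates. A gate with two equal inputs serves as a delay. Identify the output layer with the input layer and regard all gates as variables. Variables without terms are fed from one extra gate that feeds itself and so stays false. In the resulting binary network, started from $Z_0$, only gates of layer $t\bmod d$ can be true at time $t$, and every $d$ steps simulate one step of $F$.

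For the first claim take a linear-space machine with a PSPACE-complete acceptance problem. For the second, take one that counts through $2^N$ values and then accepts.
\end{proof}

\begin{theorem}\label{thm.dich}
Let $\mathcal C$ be a class of two-agent epistemic frames closed under isomorphism and finite disjoint unions. Consider the models with perfect recall over frames in $\mathcal C$.
\begin{enumerate}
\item If $\sim_1$ and $\sim_2$ commute in every frame of $\mathcal C$, then every finite depth is at most $2n+3$, and chain existence is in PTIME.
\item Otherwise, finite depths $2^{\Omega(n)}$ occur, and chain existence is PSPACE-complete.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (1) follows from Proposition \ref{prop.linear}. For (2), fix $G\in\mathcal C$ in which the relations do not commute. The two compositions are converses of each other, so neither contains the other. Hence, for either choice of $\{i,j\}=\{1,2\}$, there are states $x\sim_iy\sim_jz$ with $z\notin S$, where $S$ is the union of the $i$-classes that meet $R=[x]^j$. Note that $R\subseteq S$ and $y\notin R$.

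A copy of $G$ can serve as a wire from $i$ to $j$. Suppose that it starts with content $R$ or $\emptyset$, and that the only additions to it are additions of $S$ by agent $i$. Its content then stays inside $S$. So $y$ is absent initially and after each move of $j$. Therefore $x$ is absent after each move of $i$ that does not add $S$. It follows that when $j$ moves after $i$, the set $K_jX$ contains $R$ exactly if $i$ has just added $S$.

Given a network, take such a copy for each variable $v$ and each writer $i$, with sets $R_v^i$ and $S_v^i$. Take one more copy $G_*$ and a state $s$ in it. For $j\ne i$, give $j$ the rules
\[
S_v^j\leftarrow\bigcup_{u\in T}R_u^i\quad(T\text{ a term of }v),\qquad\qquad G_*\leftarrow R_{v_*}^i .
\]
Let $\sem p=\bigcup_{v\in Z_0}R_v^2$. If agent 2 moves first, she reads only empty wires and writes nothing, so no rule ever fires. If agent 1 moves first, then by induction the mover at step $t$ reads exactly the variables in $F^{t-1}(Z_0)$ and writes those in $F^t(Z_0)$. So $\dep(\M,s)$ is the hitting time plus one. The model has $O(|V|)$ states, and Proposition \ref{prop.net} applies.
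\end{proof}

Finally, hardness requires neither nondeterminism nor a choice between actions.

\begin{theorem}\label{thm.det}
Chain existence is PSPACE-complete, and finite depths $2^{\Omega(n)}$ occur, for two agents who have one deterministic action each and whose belief states have at most two elements.
\end{theorem}

\begin{proof}
View a binary network as a directed multigraph in which each variable has two incoming edges. Add an edge $f_*$ that leaves $v_*$ and has no target. For each edge $f$ and each $i\ne j$, take a three-state $(i,j)$-wire $x_f^i,y_f^i,z_f^i$. Add a singleton component $\{s\}$. Let $p$ hold at the states $x_f^2$ for which $f$ leaves a variable of $Z_0$.

The action of agent $j$ maps $s$ to $x_{f_*}^i$, where $i\neq j$. For each variable $v$ with incoming edges $f_1,f_2$, it also has the following transitions.
\begin{itemize}
\item If $v$ is a conjunction, then $x_f^j\mapsto x_{f_1}^i$ and $y_f^j\mapsto x_{f_2}^i$ for each edge $f$ leaving $v$.
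\item If $v$ is a disjunction, then $x_{f_1}^i\mapsto x_{f_2}^i$, and $x_f^j,y_f^j\mapsto x_{f_1}^i$ for each edge $f$ leaving $v$.
\end{itemize}
This is a partial function. All its values are singleton $j$-classes, so perfect recall holds.

When $j$ moves, she writes the wires leaving $v$ exactly if both incoming read ends are present, for a conjunction, or at least one is, for a disjunction. In the second case she may also add $x_{f_1}^i$. This state is read only for $v$, and it is removed by $K_i$ at the next step. As in Theorem \ref{thm.dich}, the schedule starting with 2 never reaches $s$, and the one starting with 1 simulates the network. So $\dep(\M,s)$ is the hitting time plus one, and the model has $O(|V|)$ states.
\end{proof}

\section{Conclusion}\label{sec.conc}

Under perfect recall, a given chain of delegation can be checked in polynomial time, and single-agent chains collapse to length one. We have shown that with two or three agents the corresponding collapse on $n$-state models happens only at length $2^{(1/2+o(1))n}$ or $2^{(3/4+o(1))n}$, and that deciding whether any chain works is PSPACE-complete.

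Two questions remain open. For $k\ge4$, we have only located the constant in the exponent between $1-2^{1-k}$ and $1-3^{-k}$. Determining it seems to require a replacement for Lemma \ref{lem.trade} that accounts for small components of every subgroup of agents. Also, our sharp lower bounds use polynomially many nondeterministic actions. With one deterministic action per agent the depth is still exponential, but we do not know the base.

\end{document}
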